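# Spike-time Data Determine the Nonreciprocal Coupling of Noisy Phase Oscillators under Bounded Hidden Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which part of the coupling between noisy phase oscillators can be inferred from spike times when the oscillators also receive unobserved input. The coupling is smooth and pairwise, and the intrinsic noises are white and independent. The hidden input is stationary, bounded, no rougher in time than a diffusion or jump process, and has no instantaneous correlation with those noises. It may come from any finite network of unrecorded oscillators, with feedback. We prove that the lead–lag statistics of two spike trains have a logarithmic singularity at zero lag. Its coefficient gives the noise-weighted curl of their direct coupling at the spiking phases. The two trains also determine this curl at all phases, and both noise intensities. Conversely, under a suitable bounded external input, any network with the same noise intensities and curls as an isolated network reproduces its stationary phase process exactly. Hence no other feature of the coupling is identifiable in this class.

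---

Cardiac cells, neurons and circadian clock cells are often observed only through the times at which they fire. For two identical, well-synchronized oscillators under weak noise, Mori and Kori [1] showed that these times reveal both the coupling strength and the noise intensity, without any perturbation. Related methods reconstruct networks from spike trains [2] or from synchronous signals [3].

The model of Ref. [1] is an isolated pair. A recorded pair usually has unrecorded neighbors and a fluctuating environment, and these can also synchronize it. Separating direct coupling from shared input is an old problem [4], and inference can fail systematically in recurrent networks [5]. Existing approaches use linear response [6] or a separation of time scales [7]. Closest to the present work, Wakhloo and Mizera [8] recover synapses from high-frequency spike correlations in large asynchronous networks. For linear stochastic equations with latent variables, identification is possible with instruments on a known graph [9]. To our knowledge, it has not been determined how much of a nonlinear coupling remains identifiable when the hidden input is essentially unknown.

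In this paper, we answer this question for phase oscillators. Method I reads the nonreciprocity of the direct coupling from nearly coincident spikes. Method II recovers it as a function of both phases. A converse theorem shows that even complete phase records reveal nothing more about the coupling. We do not assume weak coupling, weak noise or synchrony.

We first define the statistics. The $k$th spike time $t_i^{(k)}$ of oscillator $i$ is the first time its phase reaches $\alpha_i+2\pi k$, where $\alpha_i$ is a fixed checkpoint phase. In the steady state, let

$$
R_+(\lambda)=E\sum_{t_1^{(k)}\in[0,1]}\ \sum_{t_2^{(l)}>t_1^{(k)}} e^{-\lambda\,(t_2^{(l)}-t_1^{(k)})}. \tag{1}
$$

Define $R_-$ by exchanging the two oscillators. These are the Laplace transforms of the two halves of the cross-correlogram. Their asymmetry is

$$
S(\lambda)=\lambda\,\frac{R_+(\lambda)-R_-(\lambda)}{R_+(\lambda)+R_-(\lambda)}. \tag{2}
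$$

We consider $N\ge2$ oscillators obeying

$$
d\theta_i=\Big[\omega_i+\sum_{j\ne i}J_{ij}(\theta_i,\theta_j)+u_i(t,\theta_i)\Big]dt+\sqrt{D_i}\,dW_i . \tag{3}
$$

Here $D_i>0$, the $J_{ij}$ are smooth and $2\pi$-periodic in each argument, and $W$ is a standard Brownian motion for a filtration $(\mathcal F_t)$. A smooth, nowhere vanishing noise sensitivity can be removed by reparametrizing the phase. The phases modulo $2\pi$ and the hidden input $u$ are jointly stationary. Whenever spikes are discussed, we assume $\theta_i(t)\to\pm\infty$ as $t\to\pm\infty$.

Let $\mathcal G$ be a $\sigma$-field contained in every $\mathcal F_t$. An input is *external* if it is $\mathcal G$-measurable. Such an input is independent of the intrinsic noises. Our assumptions on the hidden input are as follows.

**(H1)** Each $u_i(t,\theta)$ is adapted and càdlàg in $t$. It is $2\pi$-periodic in $\theta$, with $C^2$ norm bounded by a deterministic constant.

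**(H2)** For each $i$ and $\theta$, both $u_i(\cdot,\theta)$ and $\partial_\theta u_i(\cdot,\theta)$ have the form $M+F$, where $M$ is a continuous martingale, $F$ has finite variation, and

$$
\langle M,W_j\rangle=0\ \text{ for all } j,\qquad d\langle M\rangle+|dF|\le dK. \tag{4}
$$

Here $K$ is a $\mathcal G$-measurable, right-continuous increasing process with integrable increments.

These conditions hold when $u_i$ is a smooth function of $\theta_i$ and finitely many hidden phases with their own noises. The bounded drifts of the hidden phases may depend on all the phases, including the recorded ones. External inputs that are Lipschitz in time between jumps of finite mean rate are also allowed.

The *nonreciprocity* of a pair is the function

$$
\Omega_{ij}(\theta_i,\theta_j)=\sqrt{\frac{D_i}{D_j}}\,\frac{\partial J_{ji}(\theta_j,\theta_i)}{\partial\theta_i}-\sqrt{\frac{D_j}{D_i}}\,\frac{\partial J_{ij}(\theta_i,\theta_j)}{\partial\theta_j}. \tag{5}
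$$

It is the curl of the drift in coordinates where the noises have unit intensity. The same weighting by noise appears in the study of time-reversal symmetry [10].

*Method I.* We use only the cross-correlogram of two oscillators.

**Theorem 1.** *Assume (H1) and (H2), and put $\Omega=\Omega_{12}(\alpha_1,\alpha_2)$. There are constants $C_0>0$ and $c_\pm$ such that, as $\lambda\to\infty$,*

$$
R_\pm(\lambda)=\frac{C_0}{\lambda}\left[1\pm\frac{2\Omega}{\pi}\frac{\log\lambda}{\lambda}+\frac{c_\pm}{\lambda}+O(\lambda^{-5/4})\right]. \tag{6}
$$

*Consequently,*

$$
\Omega=\frac{\pi}{2\log 2}\,\big[S(2\lambda)-S(\lambda)\big]+O(\lambda^{-1/4}). \tag{7}
$$

The proof is in Appendices A and B. Equation (6) is the Laplace form of a relative correction $(2\Omega/\pi)\,\tau\log(1/|\tau|)$ to the correlogram at lag $\tau$. Frequency mismatch, indirect paths and shared input affect $C_0$, $c_\pm$ and the remainder, but not the coefficient $2\Omega/\pi$. The logarithm is a corner resonance, of the kind studied by Kondrat'ev [11], at the state where both oscillators are about to spike.

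*Method II.* We now use two consecutive spikes of each oscillator. For $\mathbf t=(s_1,t_1,s_2,t_2)$ with $s_i<t_i$, let $\rho(\mathbf t)$ be the joint intensity for oscillator $i$ to have consecutive spikes at $s_i$ and $t_i$, $i=1,2$. Put

$$
\ell_i=2\pi/\sqrt{D_i},\qquad q_d(t)=d\,(2\pi t^3)^{-1/2}e^{-d^2/2t}.
$$

Associate with $\mathbf t$ the following path in the square $[\alpha_1,\alpha_1+2\pi]\times[\alpha_2,\alpha_2+2\pi]$. The phase $\theta_i$ rests at $\alpha_i$ until $s_i$, advances uniformly by $2\pi$ during $[s_i,t_i]$, and then rests again. Let $\Sigma(\mathbf t)$ be the part of the square below this path.

**Theorem 2.** *Assume (H1) and (H2). As $\epsilon\to0$, uniformly for almost all $\mathbf t\in(0,1)^4$ with $s_i<t_i$,*

$$
\frac{\rho(\epsilon\mathbf t)}{\prod_{i=1}^2 q_{\ell_i}(\epsilon(t_i-s_i))}
=m_\epsilon(s_1,s_2)\exp\left[-\iint_{\Sigma(\mathbf t)}\frac{\Omega_{12}\,d\theta_1d\theta_2}{\sqrt{D_1D_2}}\right]+o(1), \tag{8}
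$$

*where $m_\epsilon$ lies between two positive constants. The joint law of the two spike trains determines $D_1$, $D_2$ and the whole function $\Omega_{12}$. These statements remain true if any external input satisfying only (H1) is added.*

The proof is in Appendix C. Short-time asymptotics and tomography were combined earlier to recover a drift from transition probabilities [12].

We next show that Method II exhausts the information about the coupling. Call a network *isolated* if $u=0$.

**Theorem 3.** *Let two networks of the form (3) have the same $D_i$ and the same $\Omega_{ij}$ for all $i,j$. There is a stationary external input, satisfying (H1) and (H2), under which the second network has a stationary phase process with exactly the law of the first network in isolation.*

The proof is in Appendix D. It represents an interacting evolution by random product functions, an idea used in many-body physics [13] and related to Markov intertwining [14]. The main difficulty here is to keep the input bounded while the second network remains coupled.

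Theorems 2 and 3 together give the classification.

**Corollary.** *The joint spike-time law of an isolated network $(\omega,J,D)$ is reproduced by a network $(\omega',J',D')$, with the same checkpoints and some input satisfying (H1) and (H2), if and only if $D'=D$ and $\Omega'_{ij}=\Omega_{ij}$ for all $i,j$. The input can then be chosen external.*

We illustrate the results with three examples.

First, suppose that oscillator 2 is known not to act directly on oscillator 1. Theorem 2 then recovers $J_{21}$ up to a function of $\theta_2$ alone, even if hidden oscillators connect the two in both directions.

Second, take $J_{ij}=K_{ij}\sin(\theta_j-\theta_i-\delta)$ and equal noise intensities. Then

$$
\Omega_{12}=(K_{21}-K_{12})\cos\delta\,\cos(\theta_1-\theta_2)+(K_{21}+K_{12})\sin\delta\,\sin(\theta_1-\theta_2).
$$

With equal checkpoints, Eq. (7) returns $(K_{21}-K_{12})\cos\delta$.

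Third, take the pair of Ref. [1] with additive noise and coupling $\kappa z(x)[h(x)-h(y)]$, for smooth $z$ and $h$. Then

$$
\Omega_{12}=\kappa\,[z(\theta_1)h'(\theta_2)-z(\theta_2)h'(\theta_1)].
$$

For $\kappa\neq0$, spike times therefore establish a direct interaction exactly when $z$ and $h'$ are linearly independent. Method I needs two different checkpoints in this case. On the other hand, adding $K\sin(y-x)$ to the coupling leaves $\Omega_{12}$ unchanged and shifts the effective coupling $c\kappa$ of Ref. [1] by $-4\pi K/\omega$. Once hidden input is allowed, every value of $c\kappa$, of either sign, fits the same data exactly.

The results have the following limits.

(i) Shared white noise, transmission delays and errors in spike timing are not covered.

(ii) Equation (7) concerns lags so short that noise dominates drift, and Eq. (8) concerns very rare intervals. We prove statements about the law of the data and give no bound on the recording time.

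(iii) The input in Theorem 3 may be large, and it need not act through one fixed response curve. Prior knowledge about the input can therefore make more of the coupling identifiable.

In summary, within the class (H1)–(H2), passive spike-time data determine the noise intensities and the nonreciprocity of each recorded pair. The reciprocal part of the coupling can be found only by intervention or through further assumptions.

## Appendix A: Bounds obtained by conditioning on spike times

In Appendices A–C, put $X_i=(\theta_i-\alpha_i)/\sqrt{D_i}$ for $i=1,2$, and count the other oscillators as hidden input. Then

$$
dX_i=\beta_i\,dt+dW_i,\qquad \beta_i=f_i(X_1,X_2)+v_i(t,X_i),\qquad \partial_1f_2-\partial_2f_1=\Omega_{12},
$$

and $\beta$ is bounded. Spikes are first passages through the levels $\ell_i\mathbb Z$. Let $\mathcal N_i$ count them, and let $z_i(t)>0$ be the distance from $X_i(t)$ to the lowest level not yet reached.

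We may assume $dK\ge dt$. Call a process *indirect* if it is bounded, is jointly stationary with the system, and satisfies (4) for $j=1,2$ with a multiple of $K$. By the product rule, indirect processes form an algebra. It contains $v_i(\cdot,x)$ and $\partial_xv_i(\cdot,x)$.

Fix $t_0$, and on $[t_0,t_0+2]$ set

$$
Z_t=\exp\Big(\int_{t_0}^t\beta\cdot dX-\tfrac12\int_{t_0}^t|\beta|^2ds\Big),\qquad dQ=Z_{t_0+2}^{-1}\,dP .
$$

Under $Q$, the process $X$ is a planar Brownian motion after $t_0$, and the martingales $M$ in (4) remain martingales.

For each $i$, choose at most two consecutive levels not reached by time $t_0$. Let $\mathbf T$ be the vector of their hitting times, and let $d$ be the total distance to be covered. Write $Q^{\mathbf t}$ for $Q$ conditioned on $\mathcal F_{t_0}$ and $\mathbf T=\mathbf t$. If all entries of $\mathbf t$ are at most $t_*\le t_0+2$, then

$$
P(\mathbf T\in d\mathbf t\mid\mathcal F_{t_0})=Q(\mathbf T\in d\mathbf t\mid\mathcal F_{t_0})\;Q^{\mathbf t}[Z_{t_*}]. \tag{A1}
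$$

The first factor on the right is a product of first-passage densities $q$. The martingales $M$ remain martingales after this conditioning. Indeed, a bounded function of $\mathbf T$ is its conditional mean given $\mathcal F_{t_0}$ plus a stochastic integral against $X$, and $\langle M,X\rangle=0$.

Consider one leg $[T',T]$, on which $X_i$ first advances by a distance $d'$. Under $Q^{\mathbf t}$, its distance $\varrho$ to the target is a three-dimensional Bessel bridge from $d'$ to $0$ [15]. In law,

$$
\varrho_t=\Big|\,d'\tfrac{T-t}{T-T'}\,\mathbf e+\mathbf b_t\Big|,
$$

where $\mathbf e$ is a unit vector and $\mathbf b$ is a centered Brownian bridge in $\mathbb R^3$. Hence $dX_i=\zeta_i\,dt+dB_i$, where $B$ is a Brownian motion, $\zeta_i=\varrho/(T-t)-1/\varrho$ on each leg, and $\zeta_i=0$ after the last leg. On a leg,

$$
\Big|\zeta_i-\frac{d'}{T-T'}\Big|\le e_t:=\frac{|\mathbf b_t|}{T-t}+\frac1{\varrho_t},\qquad
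Q^{\mathbf t}[e_t]\le \frac{C}{\sqrt{t-T'}}+\frac{C}{\sqrt{T-t}}. \tag{A2}
$$

Every exponential moment of $\int e_t\,dt$ is bounded uniformly in the leg. For the first term, apply Jensen's inequality with a weight proportional to $(T-t)^{-1/2}$. For the second, the mean of $\int dt/\varrho_t$ over a time span $\delta$ is at most $C\sqrt\delta$ from every starting point. Khas'minskii's lemma [16] then applies on short subintervals. It states that a nonnegative additive functional with mean at most $1/2$ from every starting point and time has exponential moment at most $2$.

Since $\int\beta\cdot dX=\int\beta\cdot dB+\int\beta\cdot\zeta\,dt$, the Cauchy–Schwarz inequality gives

$$
Q^{\mathbf t}[Z_t^{\,p}]\le C_pe^{C_pd}\qquad(p\in\mathbb R). \tag{A3}
$$

Now choose at most one level for each oscillator, with hitting times in $[t_0+1,t_0+2]$, and sum (A1) over the levels. The Gaussian decay of $q_d$ in $d$ dominates (A3). Thus the single-spike intensities and the joint intensity of $\mathcal N_1,\mathcal N_2$ in a unit window are bounded, conditionally on $\mathcal G$. Taking $p=-1$ and using Jensen's inequality shows that the unconditional joint intensity is also bounded below there.

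If $z_i\le r\le1/2$, oscillator $i$ spikes within time $r^2$ whenever $W_i$ increases by a fixed multiple of $r$ in that time. This has probability bounded below, also jointly for $i=1,2$. The intensity bounds therefore imply, for all $t$, $r$ and intervals $I$,

$$
P(|z(t)|\le r\mid\mathcal G)\le Cr^4,\qquad
E\Big[\int_I 1_{\{z_2\le r\}}\,d\mathcal N_1\,\Big|\,\mathcal G\Big]\le C|I|\,r^2 . \tag{A4}
$$

For the second bound, divide $I$ into pieces of length at most $r^2$. The intensity bounds also show that, almost surely, no spike coincides with a jump of $K$ or with a spike of the other oscillator.

## Appendix B: Derivation of Eq. (6)

There are three steps: (i) we expand the stationary density near $z=0$; (ii) we find the distribution of $z_2$ at spikes of oscillator 1; (iii) we follow oscillator 2 until it spikes.

With $a=-\beta$, we have $dz_i=a_i\,dt-dW_i+\ell_i\,d\mathcal N_i$. Since $X=-z$ modulo the periods,

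$$
a=\gamma+\Gamma z+O(|z|^2).
$$

The entries of $\gamma(t)$ and $\Gamma(t)$ are indirect. The off-diagonal entries of $\Gamma$ are constants, and $\Gamma_{21}-\Gamma_{12}=\Omega$.

For an indirect process $g=M+F$, define the measures

$$
p^g(\Phi)=E[g\,\Phi(z)],\qquad \mathbf p^g(\Phi)=E[g\,a\,\Phi(z)],
$$

$$
\mu^g(\Phi)=E\int_0^1\Phi(z)\,dF,\qquad j_1^g(\varphi)=E\int_0^1 g\,\varphi(z_2)\,d\mathcal N_1,
$$

and define $j_2^g$ symmetrically. Let $\Phi$ be smooth and supported in $|z|<\min(\ell_1,\ell_2)$. Itô's formula for $g\Phi(z)$, with stationarity and $\langle M,W_i\rangle=0$, gives

$$
p^g(\tfrac12\Delta\Phi)+\mathbf p^g(\nabla\Phi)+\mu^g(\Phi)=j_1^g(\Phi(0,\cdot))+j_2^g(\Phi(\cdot,0)). \tag{B1}
$$

*(i) The density.* For a measure $\nu$, write $\nu=O_s$ if $|\nu|(\{|z|\le r\})\le Cr^{s+2}$ for small $r$. By (A4) and the $\mathcal G$-measurability of $K$, the measures $p^g$, $\mathbf p^g$ and $\mu^g$ are all $O_2$.

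Extend $p^g$ and $\mu^g$ to be odd in each variable, and give $\mathbf p^g$ the parity of $\nabla p^g$. Test functions odd in each variable vanish on the axes. Hence (B1) becomes

$$
\tfrac12\Delta p^g=\operatorname{div}\mathbf p^g-\mu^g \tag{B2}
$$

in a full disc. We use an estimate of Calderón–Zygmund type [17].

**Lemma.** *Let $s>2$ be a noninteger. Suppose that $\Delta\nu=\operatorname{div}\nu_1+\nu_0$ near the origin, with $\nu_1=O_{s-1}$ and $\nu_0=O_{s-2}$. Then $\nu$ is a harmonic polynomial of degree less than $s$, plus $O_s$.*

*Proof.* Put $n=\lfloor s\rfloor$. Let $G(x,y)$ be $(2\pi)^{-1}\log|x-y|$ minus its Taylor polynomial of degree $n$ at $x=0$. Treating $|y|\ge2r$ and $|y|<2r$ separately gives, for $m=0,1$,

$$
\int_{|x|\le r}|\nabla_y^mG|\,dx\le Cr^2|y|^{-m}\min\{(r/|y|)^n,(r/|y|)^{n+1}\}.
$$

Summing over dyadic annuli in a small disc shows that $\int G\,d\nu_0-\int\nabla_yG\cdot d\nu_1=O_s$. This potential solves the same equation as $\nu$, so their difference is harmonic. Taylor expansion of the difference completes the proof. ∎

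In degrees below six, the harmonic polynomials odd in each variable are spanned by $z_1z_2$ and $r^4\sin4\phi$, where $(r,\phi)$ are polar coordinates. The formulae below are written in the positive quadrant.

The lemma with $s=5/2$ gives $p^g=A[g]z_1z_2+O_{5/2}$, where $A$ is linear in $g$. Therefore $\mathbf p^g=A[g\gamma]z_1z_2+O_{5/2}$. For a constant vector $\xi$,

$$
\tfrac12\Delta(z_1z_2\,\xi\cdot z)=\operatorname{div}(\xi z_1z_2),
$$

and this identity survives the odd extension. Subtracting it from (B2) and taking $s=7/2$, we obtain

$$
p^g=z_1z_2\,(A[g]+A[g\gamma]\cdot z)+O_{7/2}. \tag{B3}
$$

Applying (B3) to the entries of $\gamma$ and $\Gamma$ yields

$$
\mathbf p^1=z_1z_2\,(A[\gamma]+\mathsf Bz)+O_{7/2},\qquad \mathsf B=A[\gamma\gamma^{\mathsf T}+\Gamma].
$$

Put $A_0=A[1]$. The matrix $\gamma\gamma^{\mathsf T}$ is symmetric, so $\mathsf B_{21}-\mathsf B_{12}=A_0\Omega$. This is where the hidden input drops out. We compute

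$$
2\operatorname{div}(z_1z_2\,\mathsf Bz)=r^2\big[A_0\Omega\cos2\phi+\mathsf B_{12}+\mathsf B_{21}+2\operatorname{tr}\mathsf B\,\sin2\phi\big].
$$

On $[0,\pi/2]$, the functions $1$ and $\sin2\phi$ are orthogonal to $\sin4\phi$. The component of $\cos2\phi$ along $\sin4\phi$ is $8/(3\pi)$. Also,

$$
\Delta(r^4\log r\,\sin4\phi)=8r^2\sin4\phi .
$$

By the Fredholm alternative, the part orthogonal to $\sin4\phi$ equals $\Delta(r^4\chi(\phi))$ for a smooth $\chi$ vanishing at $0$ and $\pi/2$. Apply the lemma with $s=9/2$, noting that $\mu^1=0$. After adding a multiple of $\sin4\phi$ to $\chi$, we get

$$
p^1=z_1z_2(A_0+A[\gamma]\cdot z)+\frac{A_0\Omega}{3\pi}\,r^4\log r\,\sin4\phi+r^4\chi(\phi)+O_{9/2}. \tag{B4}
$$

*(ii) The flux.* Put $k=\sqrt{2\lambda}$, and let $\varphi(y)=y^ne^{-y}$ with $n\in\{0,1,2\}$. In (B1), take $\Phi=\varphi(kr)\sin\phi$ times a fixed cutoff. This function is admissible despite its singularity at $0$: smoothly removing a disc of radius $\delta$ changes the left side by $O(\delta^2)$, and the right side converges by dominated convergence.

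We have $|\nabla^m\Phi|\le Cr^{-m}e^{-kr/2}$ for $m\le2$. Remainders $O_s$, $O_{s-1}$ and $O_{s-2}$ in the three terms on the left therefore contribute $O(k^{-s})$. By Green's identity, the explicit terms contribute half their inward normal derivative on the axis $z_1=0$. Thus (B3) and (B4) give

$$
j_1^g(\varphi(k\,\cdot))=\tfrac12\int_0^\infty\big(A[g]y+A[g\gamma_2]y^2\big)\varphi(ky)\,dy+O(k^{-7/2}), \tag{B5}
$$

$$
j_1^1(e^{-ky})=\tfrac12\int_0^\infty\Big(A_0y+A[\gamma_2]y^2-\frac{4A_0\Omega}{3\pi}y^3\log y+c'y^3\Big)e^{-ky}dy+O(k^{-9/2}), \tag{B6}
$$

where $c'$ is a constant.

*(iii) The second spike.* For a spike of oscillator 1 at time $t\le s$, write $w=X_1(t)-X_1(s)$ and $y=z_2(s)$. At time $s$,

$$
a_2=\gamma_2+\Gamma_{21}w+\Gamma_{22}y+O(w^2+y^2).
$$

Define $\Psi=e^{-ky}\Pi$, where

$$
\Pi=1-\gamma_2y+\tfrac12(\gamma_2^2-\Gamma_{22})y^2-\Gamma_{21}wy-\frac{\eta y}{k},\qquad \eta=\tfrac12(\gamma_2^2+\Gamma_{22}).
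$$

Then

$$
(\tfrac12\partial_y^2+a_2\partial_y-\lambda)\Psi=e^{-ky}\big[-k(\Pi_y+a_2\Pi)+\tfrac12\Pi_{yy}+a_2\Pi_y\big].
$$

With $\delta=y+|w|+k^{-1}$, direct substitution gives

$$
\Pi_y+a_2\Pi=-\eta/k+O(\delta^2),\qquad \tfrac12\Pi_{yy}+a_2\Pi_y=-\eta+O(\delta).
$$

The terms in $\eta$ cancel. The motion of $w$ and of the indirect coefficients contributes $O((y+y^2)e^{-ky})\,dK$. Between spikes, the finite-variation part of $e^{-\lambda(s-t)}\Psi$ is therefore bounded by

$$
Ck^{-1}e^{-\lambda(s-t)}e^{-ky/2}(1+k^2w^2)\,dK_s. \tag{B7}
$$

Since $y\ge z_2(t)-|X_2(s)-X_2(t)|$,

$$
e^{-ky/2}(1+k^2w^2)\le Ce^{-kz_2(t)/2}\exp\Big(\frac k2\sum_i|X_i(s)-X_i(t)|\Big).
$$

Given $\mathcal F_t$, the last exponential has mean at most $Ce^{(k^2/4+Ck)(s-t)}$. Sum over the spikes $t\le s$ and condition on $\mathcal G$. For large $k$, the second bound in (A4) shows that the coefficient of $dK_s$ in (B7) totals at most

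$$
Ck^{-1}E\Big[\int_{-\infty}^se^{-k^2(s-t)/8-kz_2(t)/2}\,d\mathcal N_1(t)\,\Big|\,\mathcal G\Big]\le Ck^{-5}.
$$

Now apply Itô's formula on $s\in[0,1]$ to the stationary process $\int_{-\infty}^se^{-\lambda(s-t)}\Psi\,d\mathcal N_1(t)$. Its martingale part has mean zero, because spike counts and displacements over unit intervals have bounded moments given $\mathcal G$. A spike of oscillator 1 adds $\Psi|_{w=0}$. A spike of oscillator 2 changes each $\Psi$ from $1$ to $O((1+|w|)e^{-k\ell_2})$. Hence

$$
R_+=j_1^1(e^{-ky})-j_1^{\gamma_2}(ye^{-ky})+\tfrac12j_1^{\gamma_2^2-\Gamma_{22}}(y^2e^{-ky})-k^{-1}j_1^{\eta}(ye^{-ky})+O(k^{-5}).
$$

Insert (B5) and (B6). The two terms $A[\gamma_2]k^{-3}$ cancel, and $\int_0^\infty y^3\log y\,e^{-ky}dy=6k^{-4}(\text{const}-\log k)$. Therefore

$$
R_+=\frac{A_0}{2k^2}+\frac{4A_0\Omega}{\pi}\frac{\log k}{k^4}+\frac{c''}{k^4}+O(k^{-9/2}).
$$

This is Eq. (6) for $R_+$, with $C_0=A_0/4$. The lower intensity bound in Appendix A gives $C_0>0$. Exchanging the oscillators preserves $A_0$ and reverses the sign of $\Omega$, which gives $R_-$. Finally,

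$$
S(\lambda)=\frac{2\Omega}{\pi}\log\lambda+\frac{c_+-c_-}{2}+O(\lambda^{-1/4}),
$$

and Eq. (7) follows. ∎

## Appendix C: Derivation of Eq. (8) and recovery of the nonreciprocity

Use (A1) with $t_0=-1$, $t_*=\epsilon$ and two consecutive levels for each oscillator. The first of these levels lies at distance $d_i=z_i(-1)+n_i\ell_i$, with $n_i\ge0$. The left side of Eq. (8) equals

$$
E\sum_{n_1,n_2}\ \prod_{i=1}^2q_{d_i}(1+\epsilon s_i)\;Q^{\epsilon\mathbf t}[Z_\epsilon]. \tag{C1}
$$

On $[0,\epsilon]$, let $\bar X_i$ rest at the first level until $\epsilon s_i$, move uniformly to the second level by $\epsilon t_i$, and then rest. By (A2),

$$
Q^{\epsilon\mathbf t}\Big[\int_0^\epsilon|\zeta-\dot{\bar X}|\,dt\Big]\le C(1+d)\sqrt\epsilon .
$$

Since $X_i$ and $\bar X_i$ agree at time $\epsilon s_i$, it follows that $\sup_{[0,\epsilon]}|X-\bar X|\to0$ in conditional probability.

In the same sense,

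$$
\sup_{0\le t\le\epsilon}\ \sup_x|v_i(t,x)-v_i(0,x)|\to0.
$$

For fixed $x$, this follows from Doob's inequality and $K_\epsilon-K_0\to0$, since $M$ remains a martingale and $K$ is unaffected by the conditioning. An added external input is also unaffected, and it is right-continuous. The Lipschitz bound in (H1) gives uniformity in $x$.

Define the bounded, $\mathcal F_0$-measurable variable $Y=\sum_i\int_0^{\ell_i}v_i(0,x)\,dx$. The total variation of $\bar X$ is at most $\ell_1+\ell_2$, and $\int_0^\epsilon\beta\cdot dB\to0$. We conclude that

$$
\log Z_\epsilon-\log Z_0-Y-\int_{\bar X}f\cdot dX\longrightarrow0
$$

in conditional probability, uniformly in $\mathbf t$. By (A3) and dominated convergence, we may replace $Z_\epsilon$ in (C1) by $Z_0\exp(Y+\int_{\bar X}f\cdot dX)$, with error $o(1)$.

The quantity $Q^{\epsilon\mathbf t}[Z_0e^Y]$ does not depend on $t_1,t_2$. Indeed, when both first hitting times are positive, the durations of the second legs are $Q$-independent of those times and of $\mathcal F_0$. By Stokes' theorem, $\int_{\bar X}f\cdot dX$ is a constant minus the double integral in Eq. (8). This proves Eq. (8). The bounds on $m_\epsilon$ follow from (A3) with $p=\pm1$.

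Equation (8) gives

$$
\epsilon\log\rho(\epsilon\mathbf t)\longrightarrow-\sum_{i=1}^2\frac{\ell_i^2}{2(t_i-s_i)},
$$

so the spike-time law determines $D_1$ and $D_2$.

Now let two models have the same spike-time law, and put

$$
\Xi(\mathbf t)=\iint_{\Sigma(\mathbf t)}(\Omega_{12}-\Omega'_{12})\,d\theta_1d\theta_2 .
$$

By Eq. (8), the continuous function $\Xi$ depends only on $(s_1,s_2)$. If $s_1<s_2$, choosing $t_1<s_2$ makes $\Sigma$ empty, so $\Xi=0$. If $s_2<s_1$, choosing $t_2<s_1$ makes $\Sigma$ the whole square, so $\Xi$ is constant there. Continuity at $s_1=s_2$ gives $\Xi\equiv0$.

Every part of the square below a line of positive slope occurs as some $\Sigma(\mathbf t)$. Extend $\Omega_{12}-\Omega'_{12}$ by zero outside the square. Its integrals over all the corresponding half-planes vanish, so its Fourier transform vanishes on an open cone. That transform is entire, and hence $\Omega_{12}=\Omega'_{12}$. ∎

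## Appendix D: Construction of the external input

The notation in this appendix is local. In the coordinates $x_i=\theta_i/\sqrt{D_i}$, let $b$ and $c$ be the drifts of the first and second networks without input. The field $b-c$ has zero curl on the torus. After adding constants to $c$, which we count as part of the input, we can write $b=c+\nabla\log\psi$ with $\psi$ smooth and positive.

Put $L=\tfrac12\Delta+c\cdot\nabla$ and $V=-L\psi/\psi$. For paths on $[-T,T]$ starting at $x$, Girsanov's theorem gives

$$
dP_x^b=\frac{\psi(X_T)}{\psi(x)}\,e^{\int V(X_t)dt}\,dP^c_x. \tag{D1}
$$

Fourier expansion of $c$ and $V$ gives a constant $w>0$ and random one-variable operators $F_i$ such that

$$
c\cdot\nabla+V=w\,\mathbb E[F_1\otimes\cdots\otimes F_N]. \tag{D2}
$$

Each $F_i$ is either $f$ or $f\partial$, where $f$ and its first four derivatives are bounded by $1$. At most one factor contains a derivative. Call that factor *marked*, and mark $F_1$ if there is none.

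*(i) A random product function.* Fix parameters $\epsilon>0$ and $\nu\ge1$, to be chosen below. We work in reversed time $s=T-t$. Take a renewal process whose hazard at age $\tau$ is

$$
\mu(\tau)=w\epsilon^{-N}\vartheta(\tau),\qquad \vartheta(\tau)=1+\nu^{1/4}\tau^{-1/2}.
$$

One index $j$ is *active*, and it advances cyclically after each renewal.

Each oscillator carries two functions $a_i,r_i$ on its circle, initially $a_i=1$ and $r_i=0$. Put $h_i=a_i+r_i$. Between renewals,

$$
\partial_sa_i=\tfrac12\partial^2a_i+\nu r_i,\qquad 
\partial_sr_i=\tfrac12\partial^2r_i-\nu r_i+1_{\{i=j\}}\mu(\tau)r_i. \tag{D3}
$$

At a renewal, draw fresh operators $F_i$. Independently, draw signs $\sigma_i=\pm1$ uniformly subject to $\prod_i\sigma_i=1$. Set $k_i=\epsilon\sigma_iF_ih_i$, and divide the marked $k_i$ by $\vartheta(\tau)$. Replace $r_j$ by $k_j$, and replace every other $r_i$ by $r_i+k_i$. The functions $a_i$ do not jump.

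Let $H=\prod_ih_i(x_i)$ and $\tilde H=a_j\prod_{i\ne j}h_i$, and let $H^{\rm new}$ be the value of $H$ after a renewal. Every nonempty proper subproduct of the signs has mean zero. Therefore (D2) and (D3) give

$$
\mu\,\mathbb E[H^{\rm new}]=\mu\tilde H+(c\cdot\nabla+V)H,\qquad 
\partial_sH=\tfrac12\Delta H+\mu(H-\tilde H).
$$

In forward time, between renewals, it follows that

$$
(\partial_t+L+V)H=\mu\,(\mathbb E[H^{\rm new}]-H). \tag{D4}
$$

*(ii) Deterministic bounds.* Drop the index $i$, and define

$$
\|f\|_a=\max_{0\le l\le4}\ \nu^{-3l/4}\sup\frac{|\partial^lf|}{a}.
$$

We claim that $\epsilon$ and $\nu$ can be chosen so that every increment satisfies $\|k\|_a\le1/(8N)$. For fixed $\epsilon$ and all sufficiently large $\nu$,

$$
\int_0^\tau\mu=w\epsilon^{-N}(\tau+2\nu^{1/4}\sqrt\tau)\le\frac{\nu\tau}2+\log2\qquad\text{for all }\tau. \tag{D5}
$$

Assume (D5), and assume the claim for all earlier increments.

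Let $P_\tau=e^{\tau\partial^2/2}$, and let $(a^0,r^0)$ be the state after the last renewal. Solving (D3) gives

$$
r=g\,P_\tau r^0,\qquad a=P_\tau(a^0+Gr^0),\qquad G=\nu\int_0^\tau g .
$$

Here $g=e^{-\nu\tau}$ at an inactive index. At the active index, (D5) gives $g\le2e^{-\nu\tau/2}$ and $G\le4$. With $\eta=\|r^0\|_{a^0}$, we have

$$
\|r\|_a\le \frac{g\eta}{1-G\eta}.
$$

At an inactive index, $G=1-g$, so this bound is at most $\eta$. An index is reset at the end of its active interval, and it accumulates at most $N$ increments before it is active again. Hence $\eta\le1/8$. Until the next renewal, at every index,

$$
\|r\|_a\le\tfrac12,\qquad a\ge\tfrac12P_\tau a^0>0. \tag{D6}
$$

Extend $a=1$ and $r=0$ to negative $s$. The comparison principle gives

$$
e^{-\nu\tau}P_\tau a(s-\tau)\le a(s)\le e^{\nu\tau}P_\tau a(s-\tau)\qquad(\tau>0). \tag{D7}
$$

For $\tau\le1$, the maximum of the heat kernel on the circle is at most $e^{C/\tau}$ times its minimum. Taking $\tau=\nu^{-1/2}$ gives $\max a/\min a\le e^B$, with $B=C\sqrt\nu\ge1$.

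For any $f$ with $|f|\le a$, this implies

$$
|\partial^lP_\tau f|\le C_l(B/\tau)^{l/2}P_\tau a. \tag{D8}
$$

To see this, write $\partial^lP_\tau f(x)=\tau^{-l/2}\mathbb E[\mathrm{He}_l(\xi)f(x+\sqrt\tau\,\xi)]$, with $\xi$ standard normal and $\mathrm{He}_l$ the Hermite polynomial. On $|\xi|\le2\sqrt B$, the polynomial is at most $C_lB^{l/2}$ in modulus. The complementary event contributes at most $C_le^{-B}\max a\le C_l\min a$ to the expectation.

Duhamel's formula reads

$$
a(s)=P_{1/\nu}\,a(s-1/\nu)+\nu\int_0^{1/\nu}P_\tau r(s-\tau)\,d\tau .
$$

Since $(B\nu)^{1/2}\le C\nu^{3/4}$, Eqs. (D6)–(D8) give $\|a\|_a\le C$. Next, $h=P_\tau(a^0+(G+g)r^0)$. Applying (D8) with $l=1$ to the derivatives of the function inside $P_\tau$, we obtain

$$
\|h\|_a\le C_1,\qquad \|\partial h\|_a\le C_1\nu^{1/4}\tau^{-1/2}.
$$

The constant $C_1$ depends only on the lengths of the circles.

By Leibniz's rule, the next increment satisfies $\|k\|_a\le16C_1\epsilon$. Choose $\epsilon=1/(128NC_1)$, and then choose $\nu$ so that (D5) holds. This closes the induction.

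It follows that

$$
u_i=\partial\log h_i
$$

is bounded in $C^3$ by a deterministic constant independent of $T$. By (D3) and (D5), its variation in $C^1$ over a unit time interval is at most $C(1+n)$, where $n$ is the number of renewals in that interval. Also $H^{\rm new}/H\le3^N$.

*(iii) Equality of laws.* Let $\mathbf R$ be the law of the construction. For each realization, let $P_x^{c+u}$ be the law of the diffusion with drift $c+u$ started at $x$ at time $-T$. We have $u=\nabla\log H$ and $H(T,\cdot)=1$. Girsanov's theorem, Itô's formula for $\log H$ and (D4) give

$$
H(-T,x)\,\frac{dP_x^{c+u}}{dP_x^c}=e^{\int V(X_t)dt}\,\mathcal L,
$$

$$
\mathcal L=\prod_{\text{renewals }t}\frac{H^{\rm new}}{H}(X_t)\ \exp\Big[-\int\mu\,\Big(\frac{\mathbb E[H^{\rm new}]}{H}-1\Big)(X_t)\,dt\Big].
$$

For each fixed path $X$, the factor $\mathcal L$ is the terminal value of an exponential local martingale in reversed time under $\mathbf R$. By (D5), this local martingale is bounded by $C_TC^n$, where $n$ is now the total number of renewals. Since $n$ has all exponential moments, $\mathbf R[\mathcal L]=1$.

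Let $\pi$ be the stationary law of the first network. Using (D1), we obtain the identity of joint measures

$$
d\mathbf R\,\frac{\pi(dx)}{\psi(x)}\,H(-T,x)\,dP_x^{c+u}
=\mathcal L\,d\mathbf R\ \frac{dP^b_\pi}{\psi(X_T)}. \tag{D9}
$$

Normalize this measure to a probability. The left side shows that, given the entire input, $X$ is a diffusion with drift $c+u$. The right side shows that the marginal law of $X$ is $P_\pi^b$, reweighted by $1/\psi(X_T)$. It also shows that, given $X$, renewals occur with intensity at most $3^N\mu$. The mean number of renewals in a unit interval, and hence the mean variation of $u$, is therefore bounded uniformly in $T$.

*(iv) Stationarity.* Average the joint law of $(X,u)$ over time shifts in $[-T/2,T/2]$, and let $T\to\infty$. Give $X$ the topology of locally uniform convergence and $u$ the weak-$*$ topology. The bounds above imply tightness, and every limit is stationary.

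An elliptic diffusion on a torus is uniformly mixing, so the weight $1/\psi(X_T)$ disappears in the limit. Thus $X$ has exactly the stationary law of the first network.

For smooth $\Phi$, the integral $\int_t^{t'} u(s,X_s)\cdot\nabla\Phi(X_s)\,ds$ is continuous in $(X,u)$, because the inputs are uniformly Lipschitz in $x$. The martingale problem conditional on the entire input therefore passes to the limit. With $\mathcal G=\sigma(u)$ and $\mathcal F_t=\mathcal G\vee\sigma(X_s:s\le t)$, the limit solves Eq. (3) for the second network, and $u$ is external.

Finally, variation is lower semicontinuous, so $u$ has finite mean variation in $C^1$ on bounded intervals. Its càdlàg version satisfies (H1). It satisfies (H2) with $M=0$ and with $K$ equal to a multiple of this variation. This proves Theorem 3. ∎

## References

[1] F. Mori and H. Kori, *Inference methods for interaction and noise intensities using only spike-time data on coupled oscillators*, arXiv:1308.6140.

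[2] R. Cestnik and M. Rosenblum, *Reconstructing networks of pulse-coupled oscillators from spike trains*, arXiv:1704.06224.

[3] A. Matsuki, H. Kori, and R. Kobayashi, *Network inference applicable to both synchronous and desynchronous systems from oscillatory signals*, arXiv:2407.07445.

[4] D. H. Perkel, G. L. Gerstein, and G. P. Moore, Biophys. J. **7**, 419 (1967).

[5] A. Das and I. R. Fiete, Nat. Neurosci. **23**, 1286 (2020).

[6] S. Ostojic, N. Brunel, and V. Hakim, J. Neurosci. **29**, 10234 (2009).

[7] J. Platkiewicz, Z. Saccomano, S. McKenzie, D. English, and A. Amarasingham, J. Comput. Neurosci. **49**, 131 (2021).

[8] A. J. Wakhloo and S. Mizera, *Connectivity from activity in spiking neural networks*, arXiv:2611.21592.

[9] A. L. Garcez Vicente and S. Salehkaleybar, *Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables*, arXiv:2610.31310.

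[10] S. A. M. Loos and R. L. Jack, *When does nonreciprocity matter? Scale-dependence and nonequilibrium signatures*, arXiv:2609.08820.

[11] V. A. Kondrat'ev, Trudy Moskov. Mat. Obshch. **16**, 209 (1967).

[12] S. Albeverio and C. Marinelli, *On the reconstruction of the drift of a diffusion from transition probabilities which are partially observed in space*, arXiv:math/0411008.

[13] I. Carusotto, Y. Castin, and J. Dalibard, Phys. Rev. A **63**, 023606 (2001).

[14] L. C. G. Rogers and J. W. Pitman, Ann. Probab. **9**, 573 (1981).

[15] D. Williams, Proc. London Math. Soc. **28**, 738 (1974).

[16] R. Z. Khas'minskii, Theory Probab. Appl. **4**, 309 (1959).

[17] A. P. Calderón and A. Zygmund, Studia Math. **20**, 171 (1961).
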